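# Globally Optimal Data Mixtures from Few Target Samples: Computation and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many training runs are needed to find a globally optimal mixture of $K$ data sources from $m$ target samples, for an arbitrary model class with a bounded loss. When the target is a mixture of the sources, excess risk $\tilde O(\sqrt{K/m})$ is known to be attainable for models of any size, but by searching a grid that is exponential in $K$. We attain the minimax rate $O(\sqrt{K/m})$ with $\tilde O(K)$ runs whenever $m\gtrsim K\log K$. Our algorithm, `SignedMix`, outputs an ordinary mixture, but its exploratory runs give some sources negative weights. In binary classification this amounts to flipping labels. We prove that negative weights are necessary in the training-oracle model: without them, $e^{\Omega(K)}$ runs are required, even for a convex class under the squared loss. When the target lies at discrepancy $\Delta$ from the mixtures, `SignedMix` pays an additional $O(K\Delta)$. We show that this term is optimal, up to a logarithm, among learners with polynomially many runs.

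## 1 Introduction

Data mixture optimization is the task of weighting several large datasets so that the model trained on them performs well on a target for which little data is available. For example, a hospital may hold a few thousand records of its own and have access to millions from $K$ other institutions. Its own records are too few to fit a large model, but they may suffice to choose $K$ weights.

Let $L(h)\in[0,1]^K$ collect the risks of a model $h\in\mathcal H$ on the sources $P_1,\dots,P_K$, and let $L_Q(h)$ be its risk on the target $Q$. Over the simplex $\mathbb S\subset\mathbb R^K$, the task is the bilevel problem

$$
\min_{\alpha\in\mathbb S}\ L_Q(h_\alpha),\qquad h_\alpha\in\arg\min_{h\in\mathcal H}\ \langle\alpha,L(h)\rangle, \tag{1}
$$

where $Q$ is observed through only $m$ samples.

The statistical side of Eq. (1) is understood. Mansour et al. (2021) train one model for every mixture in a grid and keep the best on the target sample. If $Q$ is a mixture of the sources, this gives excess risk $\tilde O(\sqrt{K/m})$, with no dependence on the complexity of $\mathcal H$. The rate is optimal up to a logarithm, but the grid has exponentially many points. Boosting, min-max and tree-search alternatives have been proposed (Mansour et al., 2021; Faw et al., 2020), and gradient methods for Eq. (1) are now applied to language models (Fan et al., 2024; Pan et al., 2024). To our knowledge, none of these is known to answer the following question.

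> *Can the rate $\sqrt{K/m}$ be attained, for an arbitrary model class, with polynomially many training runs?*

There are two obstacles. First, the objective in Eq. (1) can be flat, and the best model may be produced by an exponentially small fraction of the mixtures. Second, predicting the target risk of untrained models from that of trained ones amplifies errors. We will see that with polynomially many runs the worst-case amplification is nearly $K$, whereas the desired rate allows only $\sqrt K$.

We overcome the first obstacle by training on signed combinations of the sources. For the second, we use the fact that sampling error is random. Outside a subspace of half the dimension, it is dominated by a Gaussian vector that the learner can simulate and test by training. The remaining subspace is treated recursively.

We make three contributions.

1. **An optimal algorithm.** `SignedMix` makes $O(K\log K\log^2m)$ runs and has expected excess risk $O(\sqrt{K/m}+K\Delta)$ for $m\gtrsim K\log K$, where $\Delta$ is the discrepancy between $Q$ and the nearest mixture (Theorem 6.1). For $\Delta=0$ the rate is minimax optimal, and the number of runs is optimal up to logarithms (Proposition 7.3).
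2. **Necessity of negative weights.** A learner that trains only with nonnegative source weights needs $e^{\Omega(K)}$ runs, even if $Q$ is exactly a mixture and the target sample may be added to the training data (Theorem 7.1). This covers penalty methods for Eq. (1) with exact inner solves.
3. **The price of misspecification.** Any learner with $N<e^{K/4}/6$ runs has worst-case excess risk $\Omega(\min\{1,K\Delta/\log(6N)\})$ (Theorem 7.2). The $O(\Delta)$ guarantee of grid search therefore requires exponentially many runs.

**Structure of the paper:** Sections 2 and 3 give background on mixture optimization and linear designs. Section 4 presents `SignedMix`, Section 5 bounds its number of runs, and Section 6 bounds its risk. Section 7 states the lower bounds and Section 8 concludes. The longer proofs are in Sections 9 and 10.

### 1.1 Related work

**Multiple-source adaptation:** The closest work is Mansour et al. (2021), whose setting and notion of discrepancy we adopt. Faw et al. (2020) study targets that are exact mixtures. They assume strongly convex losses, and their rate depends on the near-optimality dimension of a tree search. Methods that minimize an empirical discrepancy (Ben-David et al., 2010; Konstantinov and Lampert, 2019) already use label flips to compare distributions, but they need a target sample that grows with the complexity of $\mathcal H$. Matching the moments of fixed test functions, as in label-shift estimation (Lipton et al., 2018), gives bounds that depend on the conditioning of those functions. Our estimator is related to the minimum distance method of Yatracos (1985), with tests found by training.

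**Bilevel data reweighting:** Fan et al. (2024) observe that the true weights solve Eq. (1) when the target is a mixture. Penalty methods (Kwon et al., 2023; Shen and Chen, 2023) have been scaled to this problem with stationarity guarantees (Pan et al., 2024). Tan et al. (2026) and Masiha et al. (2026) give more recent gradient methods, and Ivanova and Ablin (2023) describe a failure of warm-started solvers. Our concern is global optimality without smoothness or convexity.

**Experimental design with oracles:** Barycentric spanners (Awerbuch and Kleinberg, 2008) and oracle-efficient linear bandit algorithms (Ito et al., 2019) explore a set through linear optimization. Our inner loop uses the log-determinant ascent of Wynn (1970) and Khachiyan (1996). Gaussian width appears as a design criterion in Katz-Samuels et al. (2020). Recursing on a high-variance subspace is an idea from robust mean estimation (Lai et al., 2016). The new step here is a design whose cost in width depends on the rank of the missing precision, although it may change the measurements in every direction.

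**Oracle lower bounds:** We work in an optimization-oracle model, as do Hazan and Koren (2016). With known feature vectors, misspecified linear bandits exhibit an amplification factor $\sqrt K$ (Du et al., 2020; Lattimore et al., 2020). To obtain the factor $K$, we combine their way of hiding small correlations with a spike hidden in a convex body (Brieden et al., 2001).

### 1.2 Notations

We write $|v|$ for the Euclidean norm, $|v|_M=(v^\top Mv)^{1/2}$ for $M\succeq0$, and $\|M\|$ for the operator norm. The identity matrix is $\mathrm{Id}$. The symbols $c,C,C_0$ denote positive universal constants, and $K\ge2$. We use the seminorm and the Gaussian width

$$
\|v\|_{\mathcal H}=\sup_{h\in\mathcal H}|\langle v,L(h)\rangle|\le\|v\|_1,\qquad 
\mathcal W(\Sigma)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\|\xi\|_{\mathcal H}.
$$

## 2 Data Mixture Optimization

Let $z_1,\dots,z_m$ be i.i.d. samples from $Q$. For a loss $\ell$, set $L(h)=(\mathbb E_{P_k}\ell(h,z))_{k\le K}$ and $L_Q(h)=\mathbb E_Q\ell(h,z)$. The sources may be population or empirical distributions.

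**Assumption 1 (Bounded loss).** The loss $\ell$ is measurable and takes values in $[0,1]$.

Define the discrepancy and the excess risk by

$$
\operatorname{disc}(\alpha)=\sup_{h}|L_Q(h)-\langle\alpha,L(h)\rangle|,\qquad
\Delta=\min_{\alpha\in\mathbb S}\operatorname{disc}(\alpha),\qquad
\mathcal R(h)=L_Q(h)-\inf_{h'}L_Q(h').
$$

Fix $\alpha^*\in\mathbb S$ attaining $\Delta$. If $Q$ is a mixture of the sources, then $\Delta=0$. The optimality of $h_\alpha$ gives

$$
\mathcal R(h_\alpha)\le2\operatorname{disc}(\alpha), \tag{2}
$$

and $\mathcal R(h_\alpha)$ bounds the global suboptimality of $\alpha$ in Eq. (1).

**Definition 1 (Training runs and learners).** For $w\in\mathbb R^K$ and $v\in\mathbb R^m$, the run $\mathrm{Train}(w,v)$ produces a minimizer $h\in\mathcal H$ of
$$\langle w,L(h)\rangle+\sum_{i=1}^m v_i\ell(h,z_i),$$
and reports $L(h)$ and $(\ell(h,z_i))_{i\le m}$. A learner is a randomized procedure that makes runs adaptively, observes only the reported numbers, and outputs one of the trained models. We abbreviate $\mathrm{Train}(w,0)$ to $\mathrm{Train}(w)$.

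**Assumption 2 (Exact training).** The minimizers exist, and the model produced by $\mathrm{Train}(w)$ is a measurable function of $w$ alone.

For binary classification with the 0–1 loss, flipping the labels of source $k$ replaces $L_k$ by $1-L_k$. A run with signed weights is then one call to ordinary weighted empirical risk minimization.

**Grid search.** The simplex has an $\ell_1$-net of radius $\varepsilon$ with at most $(3/\varepsilon)^K$ points. By Eq. (2), one of them yields excess risk at most $2(\Delta+\varepsilon)$. Selecting on the target sample adds $O(\sqrt{K\log(3/\varepsilon)/m})$, by Hoeffding's inequality. This is the guarantee of Mansour et al. (2021).

**Penalty methods.** These methods call $\mathrm{Train}(\alpha)$ and $\mathrm{Train}(\lambda\alpha,m^{-1}\mathbf 1)$ for a multiplier $\lambda>0$, and update $\alpha$ using the difference of the two loss vectors. All their source weights are nonnegative.

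## 3 Linear Designs and Gaussian Width

A *design* is a finitely supported measure $\mu$ on $\mathcal H$ of mass at most one. Let $B_\mu$ be the matrix with rows $\sqrt{\mu(h)}\,L(h)^\top$, and define

$$
A_\mu=B_\mu^\top B_\mu=\sum_h\mu(h)L(h)L(h)^\top,\qquad 
\phi_\mu(z)=\big(\sqrt{\mu(h)}\,\ell(h,z)\big)_{h}.
$$

The definitions give

$$
|\phi_\mu(z)|\le1,\qquad \|A_\mu\|\le K,\qquad |\mathbb E_Q\phi_\mu-B_\mu\alpha^*|\le\Delta. \tag{3}
$$

Each design therefore supplies approximate linear equations for $\alpha^*$. The weights themselves need not be identifiable. It suffices to estimate them in $\|\cdot\|_{\mathcal H}$.

Two classical designs illustrate the difficulty. A barycentric spanner consists of at most $K$ models whose loss vectors generate all others with coefficients in $[-2,2]$. It can be found with polynomially many runs, and interpolating on it gives error $O(K/\sqrt m+K\Delta)$. This bound requires $K$ times more target data than grid search. The design of Kiefer and Wolfowitz (1960) gives $O(\sqrt{K/m}+\sqrt K\Delta)$, but Theorem 7.2 rules out that guarantee with polynomially many runs.

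We instead control the Gaussian width. It can be tested by training, because $\mathrm{Train}(\xi)$ and $\mathrm{Train}(-\xi)$ together compute $\|\xi\|_{\mathcal H}$. The following standard facts are proved in Section 10.

**Lemma 3.1 (Properties of the width).** Let $\Sigma,\Sigma'\succeq0$ and $\Lambda\succ0$.

(a) $\mathcal W(\Sigma)\le\mathcal W(\Sigma+\Sigma')\le\mathcal W(\Sigma)+\mathcal W(\Sigma')$.

(b) $\|v\|_{\mathcal H}\le\sqrt{\pi/2}\,|v|_\Lambda\,\mathcal W(\Lambda^{-1})$ for every $v$.

(c) If $\xi\sim\mathcal N(0,\Sigma)$, then $\mathbb E\|\xi\|_{\mathcal H}^2\le3\mathcal W(\Sigma)^2$.

## 4 Recursive Design with Signed Weights

### 4.1 Secured and missing precision

Suppose we average $\phi_\mu$ over $n$ target samples. Its second moment matrix has trace at most one, so fewer than $r$ of its eigenvalues exceed $1/r$. If there were no such eigenvalues, the average would measure $\alpha^*$ with precision (inverse covariance) at least $nrA_\mu$. Discarding the exceptional eigenspace loses a part of this precision of rank less than $r$.

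The algorithm keeps two matrices. The matrix $\Lambda$ is the precision secured so far. The matrix $D$ is the precision that the last design failed to deliver. The inner loop finds a design that compensates for $D$. The outer loop examines the noise of this design on fresh target samples, and is left with a new matrix $D$ whose rank bound is half as large.

### 4.2 The algorithm

Assume $m\ge8K$, and set

$$
J=\lceil\log_2K\rceil,\qquad r_j=2^{-j}K,\qquad n_j=\lfloor2^{-j/2}m/8\rfloor,\qquad\tau_j=n_jr_{j+1},
$$
$$
R=K^2m,\qquad T=\lceil8K\log R\rceil,\qquad G=\lceil12\log(J(T+1)m)\rceil,\qquad\gamma=\frac1{8K}.
$$

For $j<J$ we have $r_j>1$ and $n_j\ge2^{-j/2}m/16$. Summing geometric series gives $2\sum_jn_j\le m$ and $\sum_j\tau_j\le mK/10$.

---
**Algorithm 1:** InnerLoop$(\Lambda,D,r,\tau)$

1. Set $\mu=0$.
2. Set $M=\Lambda+\tau A_\mu$ and $\Gamma=M^{-1}-(M+D)^{-1}$.
3. Draw $\xi_1,\dots,\xi_G$ i.i.d. from $\mathcal N(0,\Gamma)$. Call $\mathrm{Train}(\xi_i)$ and $\mathrm{Train}(-\xi_i)$ for each $i$.
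4. Call a model $h$ *violating* if $\tau|L(h)|_\Gamma^2>10r$. If none of the $2G$ models is violating, **return** $\mu$.
5. Otherwise pick a violating $h$, set $\mu\leftarrow(1-\gamma)\mu+\gamma\delta_h$, and go to step 2.

---
**Algorithm 2:** `SignedMix`

1. Split the target sample into disjoint batches $I_j,I_j'$ of size $n_j$, for $0\le j<J$. Set $\Lambda_0=\mathrm{Id}$ and $D_0=Km\,\mathrm{Id}$.
2. For $j=0,\dots,J-1$:
   - Set $\mu_j=$ InnerLoop$(\Lambda_j,D_j,r_j,\tau_j)$. Write $A_j,B_j,\phi_j$ for $A_{\mu_j},B_{\mu_j},\phi_{\mu_j}$.
   - Set $\hat S_j=n_j^{-1}\sum_{i\in I_j}\phi_j(z_i)\phi_j(z_i)^\top$. Let $\Pi_j$ be the orthogonal projection onto its eigenspaces with eigenvalue at most $1/r_{j+1}$.
   - Set $\Lambda_{j+1}=\Lambda_j+\tau_jB_j^\top\Pi_jB_j$ and $D_{j+1}=\tau_jB_j^\top(\mathrm{Id}-\Pi_j)B_j$.
3. With $\bar\phi_j=n_j^{-1}\sum_{i\in I_j'}\phi_j(z_i)$, set $\tilde\alpha=\Lambda_J^{-1}\sum_j\tau_jB_j^\top\Pi_j\bar\phi_j$.
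4. Find $\hat\alpha\in\mathbb S$ minimizing $\|\alpha-\tilde\alpha\|_{\mathcal H}$ over $\mathbb S$ to within $1/m$.
5. **Return** $\hat\alpha$ and $h_{\hat\alpha}=\mathrm{Train}(\hat\alpha)$.

---

Step 4 minimizes a convex function whose oscillation on $\mathbb S$ is at most one. Two runs give its value and a subgradient. The cutting-plane method of Vaidya (1996) solves such a problem with $O(K\log(Km))$ evaluations and polynomially many arithmetic operations. Apart from training, the other steps use only sampling and linear algebra in polynomial dimension.

**Proposition 4.1 (Invariants).** For $0\le j<J$,

$$
\Lambda_j\succeq\mathrm{Id},\quad D_j\succeq0,\quad\operatorname{rank}D_j\le r_j,\quad\|\Lambda_j\|+\tau_jK\le R,\quad1+\|D_j\|\le R.
$$

Moreover, $\Lambda_{j+1}+D_{j+1}=\Lambda_j+\tau_jA_j$ and $D_J=0$.

*Proof.* Since $\operatorname{tr}\hat S_j\le1$, the rank of $\mathrm{Id}-\Pi_j$ is strictly less than $r_{j+1}$. This gives the rank bounds, and it gives $D_J=0$ because $r_J\le1$. The norm bounds follow from Eq. (3) and $\sum_j\tau_j\le mK/10$. The other claims hold by construction. ∎

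## 5 Convergence of `SignedMix`

### 5.1 Convergence of the inner loop

**Proposition 5.1 (Replacing missing precision).** Suppose Assumptions 1 and 2 hold. Let $r,\tau>0$, $\Lambda\succeq\mathrm{Id}$ and $D\succeq0$ satisfy $\operatorname{rank}D\le r$, $\|\Lambda\|+\tau K\le R$ and $1+\|D\|\le R$. Then Algorithm 1 always stops after at most $T$ updates. With probability at least $1-1/(Jm)$, its output satisfies

$$
\mathcal W\big((\Lambda+\tau A_\mu)^{-1}\big)\le\mathcal W\big((\Lambda+D)^{-1}\big)+\frac{7r}{\sqrt\tau}. \tag{4}
$$

Section 9.1 contains the proof. Two features of Eq. (4) make recursion possible. The previous width has coefficient one, and the added term depends on the rank $r$ instead of the ambient dimension $K$.

### 5.2 Convergence of the outer loop

**Theorem 5.2 (Runs and final width).** Suppose Assumptions 1 and 2 hold and $m\ge8K$. Then `SignedMix` makes $O(K\log K\log^2m)$ runs. With probability at least $1-1/m$,

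$$
\mathcal W(\Lambda_J^{-1})\le250\sqrt{K/m}. \tag{5}
$$

*Proof.* By Proposition 4.1, Proposition 5.1 applies in every round. The inner loops use at most $2GJ(T+1)$ runs, and steps 4 and 5 use $O(K\log m)$ more. This proves the first claim.

With probability at least $1-1/m$, Eq. (4) holds in all rounds. Let $W_j=\mathcal W((\Lambda_j+D_j)^{-1})$. Then

$$
W_{j+1}\le W_j+7\sqrt{2r_j/n_j}\le W_j+7\cdot2^{-j/4}\sqrt{32K/m}.
$$

Since $\|\cdot\|_{\mathcal H}\le\|\cdot\|_1$, we have $W_0\le K/\sqrt{Km}=\sqrt{K/m}$. Summing over $j$ and using $D_J=0$ gives Eq. (5). ∎

## 6 Generalization of `SignedMix`

**Theorem 6.1 (Generalization bound).** Suppose Assumptions 1 and 2 hold and $m\ge C_0K\log K$. For all sources, targets and model classes, the output of `SignedMix` satisfies

$$
\mathbb E\,\mathcal R(h_{\hat\alpha})\le2\,\mathbb E\operatorname{disc}(\hat\alpha)\le C\left(\sqrt{\frac Km}+K\Delta\right).
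$$

We prove this in Section 9.2. The algorithm does not need to know $\Delta$. When $\Delta=0$, it solves Eq. (1) globally to expected accuracy $\varepsilon$ from $O(K/\varepsilon^2+K\log K)$ target samples.

The bound on $\operatorname{disc}(\hat\alpha)$ is stronger than a risk bound for one model. It shows that the learned mixture predicts the target risk of all models in $\mathcal H$ simultaneously, even when $\mathcal H$ can memorize the target sample.

**Corollary 6.2 (Finite source samples).** Suppose the loss class has pseudo-dimension $V$. Replace each source by its empirical distribution on $n$ i.i.d. samples, drawn independently of the target sample. Under the conditions of Theorem 6.1,

$$
\mathbb E\,\mathcal R(h_{\hat\alpha})\le C\left(\sqrt{K/m}+K\Delta+K\sqrt{V/n}\right).
$$

*Proof.* For each source, the expected supremum over $\mathcal H$ of the deviation between empirical and population risk is $O(\sqrt{V/n})$. Averaging with the weights $\alpha^*$ shows that the minimal discrepancy of the empirical sources has expectation at most $\Delta+C\sqrt{V/n}$. Apply Theorem 6.1 conditionally on the source samples. ∎

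## 7 Lower Bounds

In this section $K$ is even, and learners are as in Definition 1. They may place arbitrary real weights $v$ on the target sample. In every instance below, the best model is produced by some mixture, so the bounds also apply to the suboptimality in Eq. (1). The proofs are in Section 9.3.

**Theorem 7.1 (Negative weights are necessary).** Let $m\ge1$ and $\nu\in[0,1)$. Consider a learner that makes at most $N$ runs, each satisfying $\|w\|_1\le(1+\nu)\sum_kw_k$. For $\nu=0$, this condition says that $w\ge0$.

(a) There is an instance in which $Q$ is a mixture of the sources and, with probability at least $1-Ne^{-(1-\nu)^2K/16}$, the output has excess risk at least $\frac{(1-\nu)^2}{4(1+\nu)}$.

(b) For $\nu=0$, the same holds for a convex class of predictors under the squared loss, with excess risk at least $1/16$.

**Theorem 7.2 (Price of misspecification).** Let $m\ge1$, $\bar\Delta>0$ and $1\le N<e^{K/4}/6$. For every learner that makes at most $N$ runs with arbitrary weights, there is an instance with $\Delta\le\bar\Delta$ on which its expected excess risk is at least

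$$
\min\left\{\frac14,\ \frac{K\bar\Delta}{8\log(6N)}\right\}.
$$

**Proposition 7.3 (Runs and samples).** Among instances in which $Q$ is a mixture of the sources:

(a) every learner with at most $N$ runs has worst-case expected excess risk at least $1-N/K$;

(b) for $m\ge K$, every learner has worst-case expected excess risk at least $c\sqrt{K/m}$.

Part (b) is known (Mansour et al., 2021) and is included for completeness.

**Remark 7.4 (Sampling error and misspecification).** Both kinds of error perturb the measured target risks of the trained models, but they have different computational costs. Restricting the learner to $\tilde O(K)$ runs loses only a constant factor in the sampling term. Restricting it to any polynomial number of runs loses a factor of nearly $K$ in the misspecification term.

**Remark 7.5 (Scope).** The lower bounds on runs concern learners that access the data through training and loss evaluation. They do not apply to methods that inspect raw inputs or model parameters.

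## 8 Conclusion

For targets that are mixtures of the sources, the minimax rate of data mixture optimization can be attained with a nearly linear number of signed training runs. Exponentially many runs are necessary if the source weights must be nonnegative, or if misspecification must be tolerated up to a constant factor.

Three questions remain. (i) Corollary 6.2 multiplies the source sampling error by $K$, whereas grid search does not. We do not know whether held-out source data can remove this factor. (ii) Theorem 7.1 excludes a moderate amount of negative weight, and the exact amount that is needed is unknown. (iii) Under a Bernstein condition, rates faster than $\sqrt{K/m}$ may be attainable with a comparable number of runs.

## 9 Proofs

### 9.1 Proof of Proposition 5.1

The matrix $\Gamma$ is positive semidefinite. It equals $M^{-1}D(M+D)^{-1}$, so its rank is at most $r$.

**Termination.** For $M\succ0$, define

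$$
\Psi(M)=\frac rK\log\det M-\log\det\big(\mathrm{Id}+D^{1/2}M^{-1}D^{1/2}\big).
$$

This function is nondecreasing in the Loewner order. The matrix $D^{1/2}M^{-1}D^{1/2}$ has at most $r$ nonzero eigenvalues, so

$$
\Psi((1-\gamma)M)\ge\Psi(M)+2r\log(1-\gamma)\ge\Psi(M)-3\gamma r. \tag{6}
$$

Consider an update with a violating model $h$, and write $L=L(h)$. Set $a=\gamma\tau|L|_{M^{-1}}^2$ and $b=\gamma\tau|L|_\Gamma^2$. Then $10\gamma r<b\le a$ and $a-b=\gamma\tau|L|^2_{(M+D)^{-1}}$.

The second log-determinant in $\Psi$ equals $\log\det(M+D)-\log\det M$. The matrix determinant lemma therefore gives

$$
\begin{aligned}
\Psi(M+\gamma\tau LL^\top)-\Psi(M)&=\frac rK\log(1+a)+\log\frac{1+a}{1+a-b}\\
&\ge8\gamma r\log(1+a)+\frac b{1+a}.
\end{aligned}
$$

If $a\le1$, the last term is at least $5\gamma r$. If $a>1$, the first term is at least $8\gamma r\log2\ge5\gamma r$.

The updated matrix satisfies

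$$
\Lambda+(1-\gamma)\tau A_\mu+\gamma\tau LL^\top\succeq(1-\gamma)(M+\gamma\tau LL^\top).
$$

By monotonicity and Eq. (6), each update increases $\Psi$ by at least $2\gamma r=r/(4K)$. Throughout the loop we have $\mathrm{Id}\preceq M\preceq R\,\mathrm{Id}$, and hence $|\Psi(M)|\le r\log R$. There are therefore at most $8K\log R\le T$ updates.

**Width at termination.** Fix a state of the loop. For $\xi\sim\mathcal N(0,\Gamma)$, let $p$ be the probability that $\mathrm{Train}(\xi)$ or $\mathrm{Train}(-\xi)$ produces a violating model.

If $p>1/12$, the loop stops in this state with conditional probability at most $e^{-G/12}$. At most $T+1$ states are visited. Thus, with probability at least $1-1/(Jm)$, the final state has $p\le1/12$.

Consider such a state. Write $\xi=Fg$, where $FF^\top=\Gamma$ and $g$ is standard Gaussian in dimension $\operatorname{rank}\Gamma\le r$. One of the two trained models attains the supremum in $\|\xi\|_{\mathcal H}$. If neither is violating, then

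$$
\|\xi\|_{\mathcal H}=|\langle g,F^\top L(h)\rangle|\le|g|\sqrt{10r/\tau}.
$$

On the complementary event we use the Cauchy–Schwarz inequality and Lemma 3.1(c). Together these give

$$
\mathcal W(\Gamma)\le\frac{\sqrt{10}\,r}{\sqrt\tau}+\sqrt{3p}\,\mathcal W(\Gamma)\le\frac{\sqrt{10}\,r}{\sqrt\tau}+\frac12\mathcal W(\Gamma).
$$

Hence $\mathcal W(\Gamma)\le7r/\sqrt\tau$. Finally,

$$
M^{-1}=(M+D)^{-1}+\Gamma\preceq(\Lambda+D)^{-1}+\Gamma,
$$

and Lemma 3.1(a) yields Eq. (4). ∎

### 9.2 Proof of Theorem 6.1

Let $\mathcal F$ be the $\sigma$-field generated by the Gaussian draws and the batches $I_j$. By Assumption 2, all $\mu_j$, $\Pi_j$ and $\Lambda:=\Lambda_J$ are $\mathcal F$-measurable. The batches $I_j'$ are independent of $\mathcal F$.

Put $e_j=\mathbb E_Q\phi_j-B_j\alpha^*$, so that $|e_j|\le\Delta$ by Eq. (3). Since $\Lambda=\mathrm{Id}+\sum_j\tau_jB_j^\top\Pi_jB_j$, we have $\tilde\alpha-\alpha^*=\beta+\zeta$, where

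$$
\beta=\Lambda^{-1}\Big(-\alpha^*+\sum_j\tau_jB_j^\top\Pi_je_j\Big),\qquad
\zeta=\Lambda^{-1}\sum_j\tau_jB_j^\top\Pi_j(\bar\phi_j-\mathbb E_Q\phi_j).
$$

**Step 1: the bias.** For every $x\in\mathbb R^K$, the Cauchy–Schwarz inequality gives

$$
\langle x,\Lambda\beta\rangle\le\Big(|x|^2+\sum_j\tau_j|\Pi_jB_jx|^2\Big)^{1/2}\Big(|\alpha^*|^2+\sum_j\tau_j|e_j|^2\Big)^{1/2}\le|x|_\Lambda\big(1+\sqrt{mK}\Delta\big).
$$

Taking $x=\beta$ and applying Lemma 3.1(b), we obtain

$$
\|\beta\|_{\mathcal H}\le\sqrt{\pi/2}\,\big(1+\sqrt{mK}\Delta\big)\,\mathcal W(\Lambda^{-1}). \tag{7}
$$

**Step 2: second moments on the held-out batches.** Define

$$
\hat S_j'=\frac1{n_j}\sum_{i\in I_j'}\phi_j(z_i)\phi_j(z_i)^\top,\qquad\kappa=\max_{j<J}\ r_{j+1}\|\Pi_j\hat S_j'\Pi_j\|.
$$

The function $\phi_j$ has at most $T$ coordinates and is independent of both $I_j$ and $I_j'$. Conditionally on $\phi_j$, apply Lemma 10.1 to each of these batches with $\theta=1/r_{j+1}$. Since $1+r_{j+1}\le3r_j/2$,

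$$
\frac{n_j}{8(1+r_{j+1})}\ge\frac m{192K}.
$$

The total failure probability over all rounds is at most $4JTe^{-m/(192K)}$. This is at most $1/m$ when $m\ge C_0K\log K$ and $C_0$ is large enough.

Outside the failure event, $\hat S_j'+\theta\,\mathrm{Id}\preceq4(\hat S_j+\theta\,\mathrm{Id})$. The definition of $\Pi_j$ then gives $\Pi_j\hat S_j'\Pi_j\preceq7\theta\Pi_j$, so $\kappa\le7$. We always have $\kappa\le K\le m$. Consequently $\mathbb E\kappa\le8$.

**Step 3: the sampling error.** For $i\in I_j'$, set

$$
Y_i=\frac{\tau_j}{n_j}\Lambda^{-1}B_j^\top\Pi_j\phi_j(z_i).
$$

Conditionally on $\mathcal F$, these vectors are independent and $\zeta=\sum_i(Y_i-\mathbb E[Y_i\mid\mathcal F])$. Let $\epsilon_i$ be independent signs and $g_i$ independent standard Gaussians. Symmetrization, followed by Jensen's inequality over the magnitudes $|g_i|$, gives

$$
\mathbb E[\|\zeta\|_{\mathcal H}\mid\mathcal F]\le2\,\mathbb E\Big[\Big\|\sum_i\epsilon_iY_i\Big\|_{\mathcal H}\,\Big|\,\mathcal F\Big]\le\sqrt{2\pi}\,\mathbb E\Big[\Big\|\sum_ig_iY_i\Big\|_{\mathcal H}\,\Big|\,\mathcal F\Big].
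$$

Given $\mathcal F$ and the whole target sample, $\sum_ig_iY_i$ is a centered Gaussian vector. Using $\tau_j/n_j=r_{j+1}$, its covariance is

$$
\Lambda^{-1}\Big(\sum_j\tau_jr_{j+1}B_j^\top\Pi_j\hat S_j'\Pi_jB_j\Big)\Lambda^{-1}\preceq\kappa\,\Lambda^{-1}(\Lambda-\mathrm{Id})\Lambda^{-1}\preceq\kappa\Lambda^{-1}.
$$

By Lemma 3.1(a),

$$
\mathbb E[\|\zeta\|_{\mathcal H}\mid\mathcal F]\le\sqrt{2\pi}\,\mathcal W(\Lambda^{-1})\,\mathbb E[\sqrt\kappa\mid\mathcal F]. \tag{8}
$$

**Step 4: combining the bounds.** Let $\mathcal E\in\mathcal F$ be the event in Eq. (5). Equations (7) and (8), together with $\mathbb E\sqrt\kappa\le\sqrt8$, imply

$$
\mathbb E\big[\|\tilde\alpha-\alpha^*\|_{\mathcal H}\mathbf 1_{\mathcal E}\big]\le C\big(\sqrt{K/m}+K\Delta\big).
$$

Since $\alpha^*$ is feasible in step 4 of Algorithm 2,

$$
\operatorname{disc}(\hat\alpha)\le\Delta+\|\hat\alpha-\alpha^*\|_{\mathcal H}\le\Delta+2\|\tilde\alpha-\alpha^*\|_{\mathcal H}+1/m.
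$$

The complement of $\mathcal E$ has probability at most $1/m$, and there we use $\operatorname{disc}(\hat\alpha)\le1$. Taking expectations and applying Eq. (2) completes the proof. ∎

### 9.3 Proofs in Section 7

**A common construction.** The sample space is a disjoint union of unit intervals, and each source is uniform on its own interval. We identify a model with its loss function. A *base model* is constant on each interval. The class $\mathcal H$ consists of the base models and all their modifications at up to $m$ points, where the modified values are $0$ or $1$.

Modifications change no population risk, and the $z_i$ are almost surely distinct. The following is therefore an exact answer to $\mathrm{Train}(w,v)$:

- Choose a base model minimizing $\langle w,L(\cdot)\rangle$.
- Set its value at $z_i$ to $0$ if $v_i>0$, and to $1$ if $v_i<0$.

In particular, $v$ has no influence on the choice of base model.

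In the next two proofs, $K=2k$ and the sources are indexed by $(j,e)\in[k]\times\{\pm1\}$. A hidden vector $\sigma$ is drawn uniformly from $\{\pm1\}^k$. A bound that holds on average over $\sigma$ also holds for some fixed $\sigma$. For a query $w$, write

$$
u_j=w_{j,+}+w_{j,-},\qquad d_j=w_{j,+}-w_{j,-}.
$$

For $t>0$, define

$$
X_t=\{x\in[-1,1]^k:|x|\le t\},\qquad\omega_t(y)=\max_{x\in X_t}\langle x,y\rangle.
$$

The function $\omega_t$ is a norm. It is nondecreasing in each $|y_j|$ and satisfies $\omega_t(y)\le\|y\|_1$.

There will be *visible* base models indexed by $X_t$, and one *hidden* base model. The oracle breaks ties in favor of visible models, and among those it chooses the index of least Euclidean norm.

#### 9.3.1 Proof of Theorem 7.1

**Part (a).** Set $s=(1-\nu)/2$, $t=s\sqrt k$ and $\rho=s/(s+\nu)\le1$. On interval $(j,e)$, the visible model $f_x$ and the hidden model $h_\sigma$ take the values

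$$
f_x=\frac{1-x_j}2\quad(x\in X_t),\qquad h_\sigma=\frac{1-\rho e\sigma_j}2.
$$

Let $Q=k^{-1}\sum_jP_{j,\sigma_j}$. Then $L_Q(h_\sigma)=(1-\rho)/2$. Since $\|x\|_1\le t\sqrt k=sk$, we also have $L_Q(f_x)\ge(1-s)/2$. Every visible model therefore has excess risk at least

$$
\frac{\rho-s}2=\frac{(1-\nu)^2}{4(1+\nu)}.
$$

Fix an allowed query $w$, and let $\bar w$ be the sum of its entries. Define $y_j=|w_{j,+}|+|w_{j,-}|-u_j\ge0$. Then $|d_j|\le|u_j|+y_j$ and $\|y\|_1\le\nu\bar w$. Since $s\mathbf 1\in X_t$, we have $s\bar w\le\omega_t(u)$. It follows that

$$
\omega_t(d)\le\omega_t(u)+\nu\bar w\le\omega_t(u)/\rho.
$$

The best visible model has objective $(\bar w-\omega_t(u))/2$, while the hidden model has objective $(\bar w-\rho\langle d,\sigma\rangle)/2$. The hidden model can thus be strictly better only if $\langle d,\sigma\rangle>\omega_t(d)$. By Lemma 10.2, this has probability at most

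$$
e^{-t^2/2}=e^{-(1-\nu)^2K/16}.
$$

To handle adaptivity, consider a reference interaction in which the oracle always uses the best visible model. The loss of a visible model at $z_i$ depends only on the pair index $j$ of $z_i$, and these indices are independent of $\sigma$. The entire reference transcript is therefore independent of $\sigma$.

By a union bound, with probability at least $1-Ne^{-t^2/2}$ the hidden model is strictly better at none of the reference queries. On this event, induction over the runs shows that the actual and reference transcripts coincide. The output is then a modification of a visible model.

**Part (b).** Take $\nu=0$, so $s=1/2$ and $\rho=1$. Use the convex hull of the preceding class as a class of predictors, with loss $\ell(f,z)=f(z)^2$. A run can be answered by minimizing over convex combinations of base models and then modifying the result at the $z_i$.

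View base models as vectors in $\mathbb R^K$. For $w\ge0$, let $f_x$ minimize $\sum_lw_lf_l^2$ over the visible models, which form a convex set. Put $w_l'=w_l(f_x)_l\ge0$. By first-order optimality, $f_x$ also minimizes $\langle w',f\rangle$ over the visible models.

The vector $w'$ depends only on $w$. The argument in part (a) therefore gives $\langle w',h_\sigma-f_x\rangle\ge0$, except with probability $e^{-K/16}$. When this inequality holds, $f_x$ satisfies the first-order condition over the whole convex hull, so it is an exact answer.

The reference interaction argument now applies unchanged. The hidden predictor has target risk $0$. By Jensen's inequality, every visible predictor has target risk at least $(1/4)^2$. ∎

#### 9.3.2 Proof of Theorem 7.2

Set $t^2=2\log(6N)<k$ and $\varepsilon=\min\{1/2,k\bar\Delta/t^2\}$. Note that $\sigma\notin X_t$. For $x\in X_t\cup\{\sigma\}$, let the base model $h_x$ have loss $1/2-\varepsilon ex_j$ on interval $(j,e)$. The uniform mixture $\alpha^\sigma$ of the sources $(j,\sigma_j)$ satisfies

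$$
\langle\alpha^\sigma,L(h_x)\rangle=\frac12-\frac{\varepsilon\langle\sigma,x\rangle}k. \tag{9}
$$

Let $Q$ be uniform on one additional interval. On this interval, give $h_x$ the loss $1/2$ if $|\langle\sigma,x\rangle|\le t^2$, and the value in Eq. (9) otherwise. Then

$$
\Delta\le\varepsilon t^2/k\le\bar\Delta,\qquad L_Q(h_\sigma)=1/2-\varepsilon.
$$

Consider the reference interaction that always uses the best visible model and reports loss $1/2$ at each unmodified target point. Its transcript is independent of $\sigma$. At a reference query $w$ with visible answer $x$, the actual answer can differ only if

$$
\langle d,\sigma\rangle>\omega_t(d)\qquad\text{or}\qquad|\langle\sigma,x\rangle|>t^2.
$$

The first event has probability at most $e^{-t^2/2}$, by Lemma 10.2. Since $|x|\le t$, Hoeffding's inequality bounds the probability of the second by $2e^{-t^2/2}$.

With probability at least $1-3Ne^{-t^2/2}=1/2$, neither event occurs at any reference query. The transcripts then coincide, and every trained model has target risk $1/2$. The expected excess risk is thus at least $\varepsilon/2$, which is the stated bound. ∎

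#### 9.3.3 Proof of Proposition 7.3

For (a), use the common construction with base models $h_1,\dots,h_K$, where $h_j$ has loss $0$ on source $j$ and loss $1$ elsewhere. Break ties by smallest index. Let $Q=P_{j^*}$ with $j^*$ uniform.

Until the base model $h_{j^*}$ is used, every unmodified target loss equals $1$. The reference interaction that always reports this value is independent of $j^*$ and uses at most $N$ base models. It uses $h_{j^*}$ with probability at most $N/K$. Otherwise the excess risk is $1$.

For (b), take $K/2$ inputs, and let the sources be the point masses at the $K$ possible pairs of an input and a binary label. Let $\mathcal H$ contain all labelings, with the 0–1 loss. Every distribution on these pairs is a mixture of the sources. The claim is the classical lower bound $c\sqrt{V/m}$ for agnostic learning on $V=K/2$ shattered points (Anthony and Bartlett, 1999, Chapter 5). ∎

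## 10 Auxiliary Results

*Proof of Lemma 3.1.* For (a), take independent centered Gaussian vectors $\xi,\xi'$ with covariances $\Sigma,\Sigma'$. Jensen's inequality over $\xi'$ gives the first inequality, and the triangle inequality gives the second.

For every $h$,

$$
\mathcal W(\Sigma)\ge\mathbb E|\langle\xi,L(h)\rangle|=\sqrt{2/\pi}\,|L(h)|_\Sigma. \tag{10}
$$

Combining Eq. (10) with $|\langle v,L(h)\rangle|\le|v|_\Lambda|L(h)|_{\Lambda^{-1}}$ proves (b).

By Eq. (10), the map $g\mapsto\|\Sigma^{1/2}g\|_{\mathcal H}$ is Lipschitz with constant $\sqrt{\pi/2}\,\mathcal W(\Sigma)$. The Gaussian Poincaré inequality bounds its variance by $(\pi/2)\mathcal W(\Sigma)^2$. Since $1+\pi/2\le3$, this proves (c). ∎

**Lemma 10.1 (Second moment estimation).** Let $\phi_1,\dots,\phi_n\in\mathbb R^q$ be i.i.d. with $|\phi_i|\le1$. Put $S=\mathbb E\phi_1\phi_1^\top$ and $\hat S=n^{-1}\sum_i\phi_i\phi_i^\top$. For $\theta>0$, with probability at least $1-2q\exp\big(-\frac n{8(1+1/\theta)}\big)$,

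$$
\tfrac12(S+\theta\,\mathrm{Id})\preceq\hat S+\theta\,\mathrm{Id}\preceq2(S+\theta\,\mathrm{Id}).
$$

*Proof.* We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). The average of $n$ i.i.d. positive semidefinite $q\times q$ matrices with mean $\mathrm{Id}$ and norm at most $b$ has its spectrum in $[1/2,2]$, except with probability at most $2qe^{-n/(8b)}$. Apply this to

$$
(S+\theta\,\mathrm{Id})^{-1/2}(\phi_i\phi_i^\top+\theta\,\mathrm{Id})(S+\theta\,\mathrm{Id})^{-1/2},
$$

whose norm is at most $1+1/\theta$. ∎

**Lemma 10.2 (Montgomery-Smith, 1990).** For $y\in\mathbb R^k$ and $\sigma$ uniform on $\{\pm1\}^k$,

$$
\mathbb P\big(\langle y,\sigma\rangle>\omega_t(y)\big)\le e^{-t^2/2}.
$$

*Proof.* The set $X_t$ is the intersection of a cube and a Euclidean ball. By duality of support functions, there is a decomposition $y=y'+y''$ with $\omega_t(y)=\|y'\|_1+t|y''|$. Since $\langle y',\sigma\rangle\le\|y'\|_1$, the event implies $\langle y'',\sigma\rangle>t|y''|$. Hoeffding's inequality gives the bound. ∎
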